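# The Least Favourable Null Distribution of the Pairwise U Test for Treatment Effect Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

The U test for treatment effect heterogeneity sums the squared deviations of four-sample U-statistics, one for each pair of $S$ strata. Its limiting null distribution depends on the outcome distributions, and we ask which of them are least favourable. Assume unconfoundedness, a correct logistic propensity model, and either bounded covariates or overlap weights. Under a constant treatment effect, with otherwise arbitrary outcomes, we show that the eigenvalues of the limiting covariance matrix are weakly majorized by $((S-1)c_1,(S-2)c_2,\dots,c_{S-1})$, where $c_1\ge\dots\ge c_S$ are explicit constants of the design. Hence $\sum_j(S-j)c_jZ_j^2$ gives asymptotically valid critical values, free of the outcomes, at all levels up to $1/15$. These values are optimal for overlap weights and for randomized experiments. For randomized experiments without covariates and with $S\ge3$, we also show that the worst-case Pitman efficiency relative to the likelihood ratio test, as the level tends to zero, is exactly $108c_S/\{125(S-1)c_1\}$. The main tool is a sharp spectral inequality for functions of overlapping sets of independent variables.

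*Keywords*: Causal inference, least favourable distribution, majorization, overlap weights, U-statistics.

## 1 Introduction

Subgroups that might respond differently to a treatment often differ in other ways too. Earnings, for example, can be far more dispersed in one age group than in another. A test of equal treatment effects should therefore allow each stratum its own outcome distribution.

The likelihood ratio test (LRT) of Gail and Simon (1985) does this by estimating a variance in each stratum. De Neve and Thas (2017) used a four-sample Mann–Whitney statistic under a common error distribution. Dai and Stern (2020) combined such statistics over all pairs of strata without that assumption, and Dai, Shen and Stern (2021, hereafter DSS) added propensity score weights for observational studies. The resulting U test is not distribution-free, so its reference distribution is simulated from an estimated covariance matrix.

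For a single Mann–Whitney statistic, the worst effect of the unknown distributions is classical (van Dantzig, 1951; Birnbaum and Klose, 1957; Pratt, 1964). It is a question about one variance. With three or more strata, a whole spectrum matters. Variance bounds control only its sum, and the best tail bound based on the sum is a multiple of $\chi_1^2$ (Székely and Bakirov, 2003). In a balanced design with many strata, this overstates the worst-case 5% critical value by a factor approaching $3.84$.

In this paper we bound the whole spectrum. The extreme case occurs when the strata have widely separated outcome scales. Each pairwise comparison is then decided by its noisier stratum, and the eigenvalues are proportional to the scores of a transitive tournament. Under the conditions of Section 3.1, this gives the exact least favourable distribution for every $S$, both for overlap weights and for randomized experiments. To our knowledge, the question has not been considered before. Separated scales also give the worst-case efficiency in experiments with $S\ge 3$. For balanced designs, it is the Hodges–Lehmann constant $0.864$ divided by $S-1$.

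Section 2 reviews the test, and Section 3 derives its least favourable distribution. Section 4 compares it with the LRT. Section 5 evaluates the bounds for the designs in DSS, and Section 6 lists open problems.

## 2 Review of the Adjusted U Test

Stratum $s$ contains $n_s$ independent copies of $(X_s,A_s,Y_s)$, consisting of covariates, a treatment indicator and the outcome $Y_s=Y_s(A_s)$. The strata are independent, $N=\sum_sn_s$, and $n_s/N\to\lambda_s>0$. Let $e_s=P(A_s=1\mid X_s)$.

A positive function $h$ defines a target population, whose covariate distribution is tilted by $h_s=h(e_s)$. The choice $h\equiv1$ gives inverse probability weights, and $h(e)=e(1-e)$ gives overlap weights (Li, Morgan and Zaslavsky, 2018). Let $Y_s^t$ and $Y_s^c$ be mutually independent variables with the target distributions of $Y_s(1)$ and $Y_s(0)$. For $p<q$, put

$$
\phi^{(p,q)}=\tfrac12+\tfrac12\operatorname{sgn}\{(Y_q^t-Y_q^c)-(Y_p^t-Y_p^c)\},\qquad \theta^{(p,q)}=E\phi^{(p,q)} .
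$$

The statistic $U_a^{(p,q)}$ is the weighted average of this kernel over all choices of one treated and one control subject from each of the two strata. A treated subject has weight $h(\hat e)/\hat e$, a control has weight $h(\hat e)/(1-\hat e)$, and the four weights are multiplied. The test rejects for large values of

$$
T_a=N\sum_{p<q}\big(U_a^{(p,q)}-\tfrac12\big)^2 .
$$

For a nonnegative vector $\nu$, let $Q_\nu=\sum_j\nu_jZ_j^2$, where the $Z_j$ are independent standard normal variables. Let $x_\alpha(\nu)$ be the upper $\alpha$ quantile of $Q_\nu$. Under the null hypothesis, $T_a$ converges in distribution to $Q_\nu$, where $\nu_1\ge\nu_2\ge\cdots$ are the eigenvalues of the limiting covariance matrix $\Sigma_a$. DSS estimate $x_\alpha(\nu)$ by simulation. We consider their test without trimming.

## 3 Least Favourable Distribution of the Adjusted U Test

### 3.1 Notation and setup

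We make three assumptions.

1. $A_s$ is independent of $(Y_s(0),Y_s(1))$ given $X_s$.
2. $\operatorname{logit}e_s=\beta_s^TX_s$, where $X_s$ includes an intercept and $E(X_sX_s^T)$ is finite and nonsingular. The parameter $\beta_s$ is estimated by maximum likelihood.
3. $h$ is twice continuously differentiable on $(0,1)$. Either every $X_s$ is bounded, or $h(e)=e(1-e)$.

The *design* consists of $h$, the $\lambda_s$ and the laws of $(X_s,A_s)$, and it is held fixed. An *outcome model* $P$ specifies the laws of the potential outcomes given the covariates. It may have ties, heavy tails and any dependence on the covariates.

We treat two null classes, each with its own constants.

- **Constant effect.** $\mathcal P_C$ contains the models with $Y_s(1)=Y_s(0)+\tau$ for a common $\tau$. Here
$$
c_s=\frac{1}{12\lambda_sEh_s}\operatorname{ess\,sup}\frac{h_s}{e_s(1-e_s)} .
$$
- **Weak null.** For $h\equiv1$, $\mathcal P_W$ contains the models with every $\theta^{(p,q)}=1/2$. It includes the DSS hypothesis that the differences $Y_s^t-Y_s^c$ are identically distributed. Here
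$$
c_s=\frac1{4\lambda_s}\operatorname{ess\,sup}\frac1{\min(e_s,1-e_s)} .
$$

Write $\mathcal P$ for either class, and label the strata so that $c_1\ge\dots\ge c_S$. Define the vector of length $\binom S2$

$$
\mu=\big((S-1)c_1,\ (S-2)c_2,\ \dots,\ c_{S-1},\ 0,\dots,0\big).
$$

For decreasing vectors, $\nu\prec_w\mu$ means that $\sum_{j\le k}\nu_j\le\sum_{j\le k}\mu_j$ for every $k$.

We call the following the *sharp cases*:

- the class $\mathcal P_C$ with overlap weights, for any propensity scores satisfying Assumption 2;
- either class in a stratified randomized experiment, meaning that each $e_s$ is constant.

### 3.2 Comparing two strata

Fix $p<q$ and omit the superscript $(p,q)$. For $s\in\{p,q\}$ and $\omega\in\{t,c\}$, let $\xi_s^\omega(y)=E(\phi\mid Y_s^\omega=y)-\theta$. Define

$$
W_s^t=\frac{A_sh_s}{e_sEh_s},\qquad W_s^c=\frac{(1-A_s)h_s}{(1-e_s)Eh_s},\qquad
\eta_s=W_s^t\xi_s^t(Y_s)+W_s^c\xi_s^c(Y_s).
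$$

Let $R_s=(A_s-e_s)X_s$ be the logistic score, and put $J_s=E(R_sR_s^T)$ and $\rho_s=e_s(1-e_s)h'(e_s)/h_s$.

The first lemma is the expansion of DSS, who follow Satten, Kong and Datta (2018). We include a proof because we need it uniformly in the outcome model.

**Lemma 1.** *Under Assumptions 1–3, along any sequence of outcome models,*

$$
U_a-\theta=\sum_{s\in\{p,q\}}\frac1{n_s}\sum_{i=1}^{n_s}\psi_{si}+o_p(N^{-1/2}),\qquad
\psi_s=\eta_s+E\{\eta_s(\rho_sX_s-R_s)\}^TJ_s^{-1}R_s .
$$

*Moreover, $E\psi_s=0$ and $|\psi_s|\le C(1+\|X_s\|)$, where $C$ depends only on the design.*

*Proof.* Regard the weights as functions of the logistic parameter $b$, keeping the constants $Eh_s$ fixed. By Assumption 3, they are bounded near $\beta$. Their first two derivatives are bounded there by multiples of $\|X_s\|$ and $\|X_s\|^2$.

Write $U_a-\theta=V(\hat\beta)/D(\hat\beta)$, where

$$
V(b)=\frac1{n_p^2n_q^2}\sum_{i,j,k,l}W_{pi}^t(b)W_{pj}^c(b)W_{qk}^t(b)W_{ql}^c(b)\,(\phi_{ijkl}-\theta)
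$$

and $D$ is the same sum without the last factor. Then $D(\hat\beta)\to1$ in probability.

Terms with $i=j$ or $k=l$ vanish, so $V(b)$ is a two-sample U-statistic multiplied by $1+O(N^{-1})$. At $b=\beta$, its kernel is bounded and has mean zero. Its Hájek projection is the sum of the sample means of $\eta_p$ and $\eta_q$, with $L^2$ error $O(N^{-1})$.

Taylor expansion gives $V(\hat\beta)=V(\beta)+\nabla V(\beta)^T(\hat\beta-\beta)+O_p(N^{-1})$. Since $\nabla W_s^\omega=W_s^\omega(\rho_sX_s-R_s)$, the block of $\nabla V(\beta)$ for stratum $s$ equals $E\{\eta_s(\rho_sX_s-R_s)\}+O_p(N^{-1/2})$. Now substitute $\hat\beta_s-\beta_s=J_s^{-1}n_s^{-1}\sum_iR_{si}+o_p(N^{-1/2})$.

The outcomes do not enter $\hat\beta$, and they enter $V$ only through a factor bounded by one. All the bounds are therefore uniform in the outcome model. ∎

Take one subject from each stratum. Then $\Sigma_a$ is the covariance matrix of the variables

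$$
G^{(p,q)}=\lambda_p^{-1/2}\psi_p^{(p,q)}+\lambda_q^{-1/2}\psi_q^{(p,q)},\qquad p<q .
$$

**Lemma 2.** *Under Assumptions 1–3, every $P\in\mathcal P$ satisfies $\operatorname{Var}G^{(p,q)}\le\max(c_p,c_q)$.*

*Proof.* If $E(\eta_s\rho_sX_s)=0$, then $\psi_s$ is the residual from projecting $\eta_s$ on $R_s$, and so $E\psi_s^2\le E\eta_s^2$.

For $\mathcal P_W$ we have $\rho_s=0$, and

$$
E\eta_s^2\le4\lambda_sc_s\{E\xi_s^t(Y_s^t)^2+E\xi_s^c(Y_s^c)^2\}.
$$

The four variables $\xi_s^\omega(Y_s^\omega)$ are projections of $\phi-\theta$ on orthogonal subspaces. Their variances therefore sum to at most $\operatorname{Var}\phi\le1/4$, which proves the bound.

For $\mathcal P_C$, let $B_s,B_s'$ be independent variables with the target distribution of $Y_s(0)$. Then $\phi-\frac12$ has the law of $\frac12\operatorname{sgn}(B_q+B_p'-B_p-B_q')$, so $\theta=1/2$. Put

$$
K(u)=\tfrac12E\operatorname{sgn}(u-B_p'-B_q'),\qquad k_p(y)=EK(y+B_q),\qquad k_q(y)=EK(y+B_p).
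$$

Direct substitution gives $\xi_q^t(y+\tau)=-\xi_q^c(y)=k_q(y)$ and $\xi_p^t(y+\tau)=-\xi_p^c(y)=-k_p(y)$. Thus

$$
\eta_s=\pm(W_s^t-W_s^c)\,k_s(Y_s(0)).
$$

Assumption 1 gives $E(\eta_s\mid X_s)=0$, so the projection argument applies. Also,

$$
E\eta_s^2=\frac1{(Eh_s)^2}E\left\{\frac{h_s^2\,k_s(Y_s(0))^2}{e_s(1-e_s)}\right\}\le12\lambda_sc_s\,Ek_s(B_s)^2 .
\tag{3.1}
$$

By the randomized probability integral transform, $K(B_p+B_q)$ is a conditional expectation of a uniform variable on $(-\frac12,\frac12)$. Its variance is therefore at most $1/12$. Its projections $k_p(B_p)$ and $k_q(B_q)$ are orthogonal, so $Ek_p(B_p)^2+Ek_q(B_q)^2\le1/12$. Together with (3.1), this proves the bound. ∎

### 3.3 Comparing multiple strata

The influence function $\psi_p^{(p,q)}$ generally changes with $q$, so $\Sigma_a$ need not have rank $S-1$. The next theorem uses only the fact that each comparison involves specified strata.

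**Theorem 1.** *Let $\zeta_1,\dots,\zeta_S$ be independent. Let $(G_f)$ be square-integrable variables indexed by nonempty sets $f\subseteq\{1,\dots,S\}$, where $G_f$ is a function of $(\zeta_s)_{s\in f}$. Then the eigenvalues $\nu_1\ge\nu_2\ge\cdots$ of their covariance matrix satisfy, for every $k$,*

$$
\nu_1+\dots+\nu_k\ \le\ \max_{|L|\le k}\ \sum_{f:\,f\cap L\ne\emptyset}\operatorname{Var}G_f ,
\tag{3.2}
$$

*where $L$ ranges over subsets of $\{1,\dots,S\}$.*

*Proof.* Decompose $G_f-EG_f$ into the martingale differences

$$
d_sG_f=E(G_f\mid\zeta_1,\dots,\zeta_s)-E(G_f\mid\zeta_1,\dots,\zeta_{s-1}).
$$

By independence, $d_sG_f=0$ when $s\notin f$. The spaces $\mathcal H_s=\operatorname{span}_f\,d_sG_f$ are finite-dimensional and mutually orthogonal. Choose an orthonormal basis in each.

This represents $G_f-EG_f$ by a vector $v_f\in\mathbb R^m$. The coordinates are partitioned into $S$ blocks, and $v_f$ is supported on the union $I_f$ of the blocks in $f$. The covariance matrix has the same nonzero eigenvalues as $\sum_fv_fv_f^T$, so we may assume $1\le k\le m$. Let the columns of the $m\times k$ matrix $M$ be $k$ leading orthonormal eigenvectors of this sum. Then

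$$
\nu_1+\dots+\nu_k=\sum_f\|M^Tv_f\|^2\le\sum_f\|M_{I_f}\|_{\rm op}^2\operatorname{Var}G_f ,
\tag{3.3}
$$

where $M_I$ consists of the rows of $M$ indexed by $I$.

Choose a random set $\mathcal K$ of $k$ coordinates, giving each $k$-set $I$ probability $\det(M_I)^2$. By the Cauchy–Binet formula, these probabilities sum to $\det(M^TM)=1$. For any set of coordinates $I$, the same formula gives

$$
P(\mathcal K\cap I=\emptyset)=\det(M_{I^c}^TM_{I^c})=\det(\mathrm{Id}-M_I^TM_I)\le1-\|M_I\|_{\rm op}^2 .
$$

The last step holds because all eigenvalues of $M_I^TM_I$ lie in $[0,1]$.

Hence (3.3) is at most

$$
E\sum_f1\{\mathcal K\cap I_f\neq\emptyset\}\operatorname{Var}G_f .
$$

Since $\mathcal K$ meets at most $k$ blocks, the sum inside this expectation never exceeds the right side of (3.2). ∎

The bound is attained for any prescribed variances. Take the $\zeta_s$ standard normal, and make each $G_f$ with $f\cap L\neq\emptyset$ a multiple of some $\zeta_s$ with $s\in f\cap L$.

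The case $k=1$ is a form of the variance drop inequality (Madiman and Barron, 2007). For pairs with unit variances, (3.2) extends the necessary condition of Landau (1953) on tournament scores. Lew (2025) gives related degree bounds for sums of Laplacian eigenvalues. The set $\mathcal K$ in the proof is a standard determinantal sample (Lyons, 2003).

**Theorem 2.** *Under Assumptions 1–3, the eigenvalues of $\Sigma_a$ satisfy $\nu\prec_w\mu$ for every $P\in\mathcal P$. In the sharp cases, there is a sequence in $\mathcal P$ along which $\nu\to\mu$.*

*Proof.* Put $c_{S+1}=0$. By Lemma 2,

$$
\operatorname{Var}G^{(p,q)}\le c_p=\sum_{r=1}^S(c_r-c_{r+1})\,1\big\{\{p,q\}\cap\{1,\dots,r\}\neq\emptyset\big\}.
$$

A set of $r$ strata meets exactly $\sum_{j\le r}(S-j)$ pairs. If $|L|\le k$, the number of pairs meeting both $L$ and $\{1,\dots,r\}$ is therefore at most $\sum_{j\le\min(k,r)}(S-j)$. Theorem 1 gives

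$$
\sum_{j\le k}\nu_j\le\sum_{r=1}^S(c_r-c_{r+1})\sum_{j\le\min(k,r)}(S-j)=\sum_{j\le k}\mu_j .
$$

*Sharpness for $\mathcal P_C$.* Let $Y_s(0)=Y_s(1)=\sigma_sV_s$. Here $V_s$ is independent of $(X_s,A_s)$ and has a fixed continuous distribution function $F$. Then $E(\eta_s\mid X_s,A_s)=0$, so $\psi_s=\eta_s$.

If $\sigma_q/\sigma_p\to0$, then $k_p(\sigma_pv)\to F(v)-\frac12$ and $k_q(\sigma_qv)\to0$. The symmetric statement holds if $\sigma_p/\sigma_q\to0$. Let every ratio of two scales tend to zero or infinity. By dominated convergence, $G^{(p,q)}$ converges in $L^2$ to

$$
\pm\lambda_s^{-1/2}(W_s^t-W_s^c)\{F(V_s)-\tfrac12\},
$$

where $s$ is the noisier member of the pair. These variables are independent across $s$ and have variances

$$
c_s'=\frac{E[h_s^2/\{e_s(1-e_s)\}]}{12\lambda_s(Eh_s)^2}.
\tag{3.4}
$$

The nonzero limiting eigenvalues are thus the products of $c_s'$ and the number of strata quieter than $s$. In the sharp cases $c_s'=c_s$, and taking $\sigma_s=\epsilon^s$ with $\epsilon\to0$ gives $\nu\to\mu$.

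*Sharpness for $\mathcal P_W$.* Let the potential outcome in the less likely arm of stratum $s$ (either arm if $e_s=\frac12$) be $3^{-s}$ times an independent fair sign. Let the other potential outcome be zero. For $p<q$, the kernel then depends only on the sign in stratum $p$, and $\theta^{(p,q)}=1/2$. Again $\psi_s=\eta_s$. The variable $G^{(p,q)}$ does not depend on $q$ and has variance $c_p$, so $\nu=\mu$. ∎

Theorem 1 also applies in finite samples. Suppose an unadjusted experiment has exactly $n$ subjects in each arm of each stratum, and the effect is constant. Each pairwise statistic is then an average, over pairings, of null Mann–Whitney statistics comparing $Y_p^t+Y_q^c$ with $Y_p^c+Y_q^t$. Its variance is at most $(2n+1)/(12n^2)$. The exact covariance spectrum is therefore weakly majorized by this number times $(S-1,\dots,1,0,\dots,0)$.

### 3.4 Critical values

Majorization orders the tails of $Q_\nu$ beyond twice the mean (Bakirov, 1995; Roosta-Khorasani and Székely, 2015). For large $S$, that region can exclude the usual quantiles. We therefore use the following auxiliary version, whose constant we have not optimized. The differentiation step in its proof goes back to Bock et al. (1987).

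**Lemma 3.** *For nonnegative vectors with $\nu\prec_w\mu$, and for $0<\alpha\le1/15$, we have $x_\alpha(\nu)\le x_\alpha(\mu)$.*

*Proof.* The vector $\nu$ is bounded coordinatewise by a vector obtained from $\mu$ in finitely many steps, each moving two coordinates closer while preserving their sum (Marshall, Olkin and Arnold, 2011, Chapters 2 and 5). After scaling, it suffices to show that the upper $\alpha$ quantile $x(u)$ of

$$
Q(u)=H+\tfrac12\{(1+u)Z_1^2+(1-u)Z_2^2\}
$$

is nondecreasing on $[0,1]$. Here $H$ is an independent nonnegative Gaussian quadratic form.

*Step 1: the derivative.* In polar coordinates, $Q(u)=H+(1+u\cos\Theta)\Gamma_1$. Here $\Theta$ is uniform on $(0,\pi)$ and $\Gamma_j$ denotes an independent gamma variable of shape $j$. Fix $x>0$, and put $y=(x-H)_+$ and $\pi_x(a)=Ee^{-y/a}$. Then

$$
P\{Q(u)>x\}=E\pi_x(1+u\cos\Theta).
$$

Let $\Omega$ be independent with density $(2/\pi)\sqrt{1-w^2}$ on $[-1,1]$, and put $\tilde Q(u)=H+(1+u\Omega)\Gamma_3$. The variables $(1\pm\Omega)\Gamma_3$ are independent $\chi_3^2$ variables, so $\tilde Q(u)$ is again a nonnegative Gaussian quadratic form. Let $g_u$ be its density.

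The density of $H+a\Gamma_3$ at $x$ is $E\{y^2e^{-y/a}/(2a^3)\}$, and its derivative in $x$ is $-\pi_x''(a)/2$. For $u<1$, integration by parts in $\Theta$ now gives

$$
\frac{d}{du}P\{Q(u)>x\}=\frac u2E\pi_x''(1+u\Omega)=-u\,g_u'(x).
\tag{3.5}
$$

*Step 2: the sign of the derivative.* Ehrhard's (1983) inequality says that $\Phi^{-1}$ of standard Gaussian measure is concave under Minkowski averages of convex sets. Applied to the sublevel sets of $\tilde Q(u)$, it shows that $z(x)=\Phi^{-1}(P\{\tilde Q(u)\le x\})$ is concave. Hence $g_u=\Phi'(z)z'$ is nonincreasing wherever $z\ge0$. Thus (3.5) is nonnegative whenever $P\{\tilde Q(u)>x\}\le1/2$.

*Step 3: locating the quantile.* Fix $u_1<1$, and let $x$ be the maximum of the continuous function $x(u)$ on $[0,u_1]$. Then $P\{Q(u)>x\}\le\alpha$ on that interval, with equality at some point.

The variable $\Omega$ is the first coordinate of a uniform point in the unit disc. It therefore has the law of $\cos\Theta$ times an independent variable in $[0,1]$. Consequently $E\pi_x(1+u\Omega)\le\alpha$ for $u\le u_1$.

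The function $\Lambda(w)=w(1-\log w+\frac12\log^2w)$ is increasing and concave on $(0,1]$, and $P(\Gamma_3>v)=\Lambda(e^{-v})$. Jensen's inequality gives

$$
P\{\tilde Q(u)>x\}\le\Lambda\{E\pi_x(1+u\Omega)\}\le\Lambda(1/15)<0.492 .
$$

By Step 2, $P\{Q(u)>x\}$ is nondecreasing on $[0,u_1]$. It therefore equals $\alpha$ at $u_1$, so $x(u_1)=x$ is the maximum. Continuity covers $u_1=1$. ∎

**Theorem 3.** *Under Assumptions 1–3, for every $x\ge x_{1/15}(\mu)$,*

$$
\limsup_{N\to\infty}\ \sup_{P\in\mathcal P}P(T_a>x)\ \le\ P\Big\{\sum_{j=1}^{S-1}(S-j)c_jZ_j^2>x\Big\}.
$$

*In the sharp cases, the limit exists and equality holds. For $\alpha\le1/15$, $x_\alpha(\mu)$ is then the smallest fixed critical value with asymptotic size at most $\alpha$ over $\mathcal P$.*

*Proof.* Choose models $P_N$ that approach the supremum. Pass to a subsequence that attains the limit superior and along which the bounded matrices $\Sigma_a(P_N)$ converge. By Theorem 2, the eigenvalues of the limit satisfy $\nu\prec_w\mu$.

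The envelope in Lemma 1 gives the Lindeberg condition, so $T_a$ converges in distribution to $Q_\nu$. Lemma 3, with $\alpha=P(Q_\mu>x)$, proves the upper bound.

In the sharp cases, fix a model from the sequence in Theorem 2, let $N\to\infty$, and then move along the sequence. This gives the reverse inequality for the limit inferior, at every $x>0$. ∎

When all $c_s=c$, the least favourable law is

$$
c\{Z_1^2+2Z_2^2+\dots+(S-1)Z_{S-1}^2\}.
$$

Its 5% point is about $9.26c$ for $S=3$, and it is $\{1+o(1)\}\binom S2c$ as $S\to\infty$. The bound based only on the trace gives $3.84\binom S2c$.

The result also distinguishes overlap weights. By the Cauchy–Schwarz inequality, the constant in (3.4) satisfies

$$
c_s'\ge\frac1{12\lambda_sE\{e_s(1-e_s)\}},
$$

and the right side is $c_s$ for overlap weights. The construction in Theorem 2 works for every $h$. At levels up to $1/15$, overlap weights therefore minimize the worst-case critical value over $\mathcal P_C$ among all weights satisfying Assumption 3. This parallels the variance optimality found by Li, Morgan and Zaslavsky (2018), but it needs no homoscedasticity.

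## 4 Comparison with the Likelihood Ratio Test

Consider a stratified randomized experiment with $X_s\equiv1$, and use the constants $c_s=1/\{12\lambda_se_s(1-e_s)\}$ of $\mathcal P_C$. Let $Y_s(0)$ have a bounded density $f_s$ and finite variance $\sigma_s^2$. Consider the local alternatives

$$
Y_s(1)=Y_s(0)+\tau+r\delta_s/\sqrt N,
$$

where the $\delta_s$ are not all equal.

The U test uses the critical value $x_\alpha(\nu)$, with $\nu$ computed at $r=0$. The LRT uses the differences of sample means and their estimated variances. Let $r_U$ and $r_L$ be the positive values of $r$ at which the two tests attain a fixed limiting power in $(0,1)$. The Pitman efficiency $r_L^2/r_U^2$ depends on $\alpha$, and we write $\mathcal E$ for its limit as $\alpha\to0$.

**Theorem 4.** *For $S\ge3$, the infimum over the densities $f_s$ and the directions $\delta$ is*

$$
\inf\mathcal E=\frac{108}{125}\cdot\frac{c_S}{(S-1)c_1}.
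$$

*The infimum is the same if the U test uses the critical value $x_\alpha(\mu)$.*

*Proof.* The variable $B_p+B_q'-B_p'-B_q$ has a continuous density, whose value at zero is $\kappa_{pq}=\int(f_p*f_q)^2$. By Lemma 1, $T_a$ converges in distribution to $\|G+rm\|^2$, where $G\sim\mathcal N(0,\Sigma_a)$ and $m_{pq}=\kappa_{pq}(\delta_q-\delta_p)$. We have $\nu_1>0$, because $Ek_q'(B_q)=\kappa_{pq}>0$.

The LRT statistic converges to a noncentral $\chi_{S-1}^2$ variable with noncentrality $r^2\Delta$, where

$$
\Delta=\sum_{p<q}\frac{w_pw_q}{\sum_sw_s}(\delta_p-\delta_q)^2,\qquad w_s=\frac1{12c_s\sigma_s^2}.
$$

Since $\nu_1Z_1^2\le Q_\nu\le\nu_1\sum_jZ_j^2$, we have $x_\alpha(\nu)\sim2\nu_1\log(1/\alpha)$. The triangle inequality gives $r_U\|m\|=x_\alpha(\nu)^{1/2}+O(1)$. Likewise, $r_L^2\Delta\sim2\log(1/\alpha)$. Therefore

$$
\mathcal E=\frac{\|m\|^2}{\nu_1\Delta}.
\tag{4.1}
$$

Hodges and Lehmann (1956) showed that a density $f$ with variance $\sigma^2$ satisfies $\sigma^2(\int f^2)^2\ge9/125$. Equality holds for the parabolic density, proportional to $(1-y^2)_+$. Applying this to $f_p*f_q$ gives

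$$
\frac{w_pw_q}{\sum_sw_s}\le\frac{w_pw_q}{w_p+w_q}\le\frac1{12c_S(\sigma_p^2+\sigma_q^2)}\le\frac{125\,\kappa_{pq}^2}{108\,c_S}.
$$

Thus $\Delta\le125\|m\|^2/(108c_S)$. Theorem 2 gives $\nu_1\le(S-1)c_1$, which proves the lower bound.

For sharpness, take parabolic densities with

$$
\sigma_1=1,\qquad \sigma_s=\epsilon^{s-2}\quad(3\le s\le S),\qquad \sigma_2=\epsilon^{S-1}.
$$

Let $\delta_2=1$, and let the other $\delta_s$ be zero. As $\epsilon\to0$, stratum 1 is the noisiest, so the proof of Theorem 2 gives $\nu_1\to(S-1)c_1$. The pair $(2,S)$ dominates both $\|m\|^2$ and $\Delta$, with

$$
\sigma_S^2\|m\|^2\to\frac9{125},\qquad \sigma_S^2\Delta\to\frac1{12c_S}.
$$

Substitution in (4.1) gives the stated value. Using $x_\alpha(\mu)$ replaces $\nu_1$ by $(S-1)c_1$ in (4.1), and both arguments still apply. ∎

The loss arises because $T_a$ counts the noisiest stratum $S-1$ times, whereas the LRT downweights it. It does not require unusual distributions. In a balanced design with a common normal error law, (4.1) equals $1/\{4\arcsin(1/4)\}\approx0.989$. With normal errors on the scales used in the proof, it tends to $3/\{\pi(S-1)\}$, which is about $0.477$ for three strata.

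## 5 Case Study

In an experiment under $\mathcal P_C$, $c_s/N$ is estimated by $(1/n_s^t+1/n_s^c)/12$, where $n_s^t$ and $n_s^c$ are the arm sizes. The bounds can therefore be evaluated from published counts.

The randomized employment comparison in DSS has arm sizes $(106,161)$ and $(79,99)$, and its U-statistic is $0.554$. Lemma 2 bounds the asymptotic standard error by $0.0436$. The corresponding p-value is at most about $0.215$, compared with the reported $0.181$.

For four strata, consider a hypothetical experiment with the arm sizes of their one-child study: $(64,1004)$, $(146,942)$, $(331,690)$ and $(430,580)$. The least favourable distribution of $T_a/N$ is approximately

$$
10^{-3}\,(4.16Z_1^2+1.32Z_2^2+0.37Z_3^2).
$$

Theorem 4 gives a worst-case efficiency of about $0.07$. Both figures describe this allocation and are not a reanalysis of the observational data.

## 6 Discussion

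For randomized experiments, and for overlap weights under a constant effect, the U test has an explicit least favourable distribution at levels up to $1/15$. Its $S-1$ coefficients depend only on the design. It provides a critical value before any outcomes are collected, and a check on the simulated reference distribution afterwards.

Three questions remain open. First, for inverse probability weights with nonconstant propensity scores, Theorem 3 is valid but may be conservative. We do not know the exact worst case for a given design of this kind. Second, our bound on the distribution of $T_a$ is asymptotic, although the covariance bound has a finite-sample version. Third, Theorem 4 suggests weighting the pairwise comparisons by their precision. It would be useful to know the best worst-case efficiency that such a weighting can achieve.
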